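\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Estimating the tube formula of a manifold from random samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider closed $d$-dimensional submanifolds of euclidean space with reach at least $1$ and large volume $V$. For even $q$ with $2\le q<d$, and in large enough codimension, we prove that the number of uniform samples needed to find the $q$-th coefficient of Weyl's tube formula, up to a small fixed multiple of $V$, is of order exactly $V^{q/(q+1)}$. For hypersurfaces, order $V^{(q+2)/(q+4)}$ is enough.
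\end{abstract}

\maketitle

\section{Introduction}

Suppose that a data set has been sampled, independently and uniformly, from a closed $d$-dimensional submanifold $M\subset\R^s$ with reach $\tau(M)\ge1$. Most guarantees in manifold learning require the data to be dense in $M$. This is so for homology \cite{NSW}, for the second fundamental form \cite{AL} and for curvature measures \cite{CCLT}. A dense sample has at least a constant times $\vol(M)$ points.

Grillet and Souto \cite{GS} showed that the dimension is much cheaper. For $d\le10$ they give explicit constants such that $A_d+B_d\vol(M)^{1/2}$ points determine $d$ with $90\%$ confidence, whatever $s$ is. Their estimator counts pairs of nearby points, and the same counts also estimate $\vol(M)$. They observe that nearby triples only appear once there are about $\vol(M)^{2/3}$ points, and that larger clusters are rarer still. Our goal is to find out how much more of the geometry of $M$ can be learned at the square-root rate, and when those larger clusters are unavoidable.

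Dimension and volume are the beginning of a classical list of invariants. Let $M_r$ be the set of points of $\R^s$ within distance $r<1$ of $M$, and let $\omega_k$ be the volume of the unit ball in $\R^k$. Weyl's tube formula \cite{Weyl,Gray} reads
\begin{equation}\label{eq weyl}
\vol(M_r)=\sum_{0\le q\le d,\ q\text{ even}}\omega_{s-d+q}\,r^{s-d+q}\,L_q(M).
\end{equation}
The coefficients $L_q(M)$ are the {\em Lipschitz--Killing curvatures}, or intrinsic volumes, and depend only on the Riemannian metric. The coefficient $L_0$ is the volume, $L_2$ is the total scalar curvature divided by $4\pi$, and for even $d$ the last one is the Euler characteristic. Counting pairs gives the first term of \eqref{eq weyl}. Our main result is that each further term with $q<d$ needs a larger power of the volume. By an {\em estimator} we mean any measurable function of the sample.

\begin{thm}\label{thm lower}
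Let $q$ be even with $2\le q<d$. There is $s_0=s_0(d,q)$ with the following property. For every linear combination $I=c_0L_0+c_2L_2+\dots+c_qL_q$ with $c_q\ne0$ there are $\epsilon,c,V_0>0$ such that, if $s\ge s_0$, $V\ge V_0$ and
$$n\le c\cdot V^{\frac q{q+1}},$$
then for every estimator $\hat I:(\R^s)^n\to\R$ there is a smooth $d$-dimensional torus $M\subset\R^s$, with $\tau(M)\ge1$ and $\vol(M)=V$, for which $|\hat I-I(M)|>\epsilon V$ with probability at least $40\%$.
\end{thm}

Note that the estimator may know the dimension, the topology and the exact volume, and that $s_0$ does not grow with $V$. The exponent is the right one:

\begin{thm}\label{thm upper}
Let $q$ be even with $2\le q\le d$, and let $\epsilon>0$. There are $C=C(d,\epsilon)$ and, for all $s$ and $n$, an estimator $\hat L_q$ with the following property. If $M\subset\R^s$ is a closed $d$-dimensional submanifold with $\tau(M)\ge1$ and
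$$n\ge C\cdot\vol(M)^{\frac q{q+1}},$$
then $|\hat L_q-L_q(M)|\le\epsilon\vol(M)$ with probability at least $90\%$.
\end{thm}

The exponent $\frac12$ of \cite{GS} is thus followed by $\frac23,\frac45,\frac67,\dots$. If $d$ is odd this settles every term of \eqref{eq weyl}, and we get:

\begin{cor}\label{cor tube}
Fix an odd $d\ge3$, an integer $s\ge s_0(d,d-1)$, a radius $0<r<1$, and then a sufficiently small $\epsilon>0$. Consider the closed $d$-dimensional submanifolds of $\R^s$ with reach at least $1$ and volume $V$. The number of points needed to estimate $\vol(M_r)$ to within $\epsilon V$, with $90\%$ confidence for all of them, is of order exactly $V^{1-1/d}$ as $V\to\infty$.
\end{cor}

The function $r\mapsto\vol(M_r)$ is to the box counting dimension what the correlation integral is to the correlation dimension. At a fixed scale, the first is therefore much harder to learn than the second.

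The tori in Theorem \ref{thm lower} are built in Section \ref{sec geometry}. They consist of many cells, each twisted in the manner of a Heisenberg group without changing the volume form. The twist is described by a pair of forms on $\R^{q+1}$. The distances between $q$ points of a cell only see the restriction of these forms to a hyperplane, while $L_q$ sees more. In Section \ref{sec sampling} we turn this into two random tori which have different $L_q$ but produce identically distributed data until some cell receives $q+1$ points. In Section \ref{sec estimator} we show that clusters of $q+1$ points are enough.

\subsection*{Hypersurfaces}
For $q\ge4$, some assumption on the codimension is necessary in Theorem \ref{thm lower}. In Section \ref{sec hyper} we prove:

\begin{thm}\label{thm hyper}
If $s=d+1$, then Theorem \ref{thm upper} holds with the exponent $\frac{q+2}{q+4}$ in place of $\frac q{q+1}$.
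\end{thm}

For example, estimating $L_4$ of a $5$-manifold takes order $V^{4/5}$ points in general, but at most order $V^{3/4}$ in $\R^6$. We do not claim that the exponent in Theorem \ref{thm hyper} is sharp. Both upper bounds include the Euler characteristic, that is the case $q=d$, but our lower bound does not.

\subsection*{Comparison with earlier work}
Minimax lower bounds are known for the dimension \cite{KRW}, for homology \cite{BRSSW} and for pointwise curvature \cite{AL}. Closer to our subject, O'Hara \cite{OHara} compares the Lipschitz--Killing curvatures with the local invariants of the distribution of distances between pairs, and finds that the two families part ways after the first terms. Hayashi, Nomoto and Suzuki \cite{HNS} recover the Euler characteristic of a fixed surface, as $n\to\infty$, by counting three-vertex subgraphs of a random geometric graph. We know of no published result determining how the cost of $L_q$ depends on the volume.

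Several of our tools are borrowed. Lower bounds of the form $N^{1-1/k}$, proved by matching everything that fewer than $k$ colliding samples can reveal, are familiar from the estimation of support sizes \cite{RRSS}. The Fourier argument in Lemma \ref{lem priors} is the usual way of producing distinct measures with many equal projections, see \cite{CFR}. Proposition \ref{prop scales} combines the multiscale affine approximation of Dorronsoro \cite{Dor} with the divergence structure of minors \cite{Ball}.

\section{The coefficients}\label{sec coefficients}

Throughout, manifolds are smooth and $q=2m$. We write $\sigma_q$ for the sum of the principal $q\times q$ minors of a matrix. Given a symmetric bilinear map $B$ from a $d$-dimensional euclidean space to $\R^s$, set
\begin{equation}\label{eq ell}
\ell_q(B)=\E\,\sigma_q(\langle B,\xi\rangle),
\end{equation}
where $\xi$ is a standard Gaussian vector in $\R^s$. If $\II$ is the second fundamental form of $M$, then the coefficients in \eqref{eq weyl} are
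$$L_q(M)=(2\pi)^{-m}\int_M\ell_q(\II).$$

For the intrinsic description, take an orthonormal coframe $(\omega^i)$ and multiply double forms by the rule $(\alpha\otimes\beta)(\alpha'\otimes\beta')=(\alpha\wedge\alpha')\otimes(\beta\wedge\beta')$. The trace of a double form is the sum of the coefficients of the terms $\omega^J\otimes\omega^J$, with $J$ increasing. Write the curvature tensor as $R=\sum_{i<j,\,k<l}R_{ijkl}\,\omega^{ij}\otimes\omega^{kl}$, where $R_{ijij}$ is a sectional curvature. The Gauss equation says that $R=\frac12\E\langle\II,\xi\rangle^2$. Since $\sigma_q(A)=\tr(A^q)/q!$ in this algebra, the formula for Gaussian moments gives
\begin{equation}\label{eq intrinsic}
\ell_q(\II)=\frac1{m!}\tr(R^m).
\end{equation}
We use \eqref{eq intrinsic} to define $\ell_q$ and $L_q$ for abstract Riemannian manifolds.

Finally, we recall Federer's criterion \cite[Theorem 4.18]{Fed}: we have $\tau(M)\ge\tau$ if and only if
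\begin{equation}\label{eq federer}
\dist(y-x,T_xM)\le\frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in M.
\end{equation}

\section{Some geometry}\label{sec geometry}

In this section and the next, $2\le q<d$.

\subsection{Heisenberg groups}
We start with a computation.

\begin{lem}\label{lem heis}
Let $\phi$ be a constant skew-symmetric $q\times q$ matrix. Suppose that a metric has an orthonormal coframe $\omega^0,\dots,\omega^{d-1}$ with
$$d\omega^0=-2\sum_{1\le i<j\le q}\phi_{ij}\,\omega^i\wedge\omega^j\qquad\text{and}\qquad d\omega^i=0\ \text{ for }i\ge1.$$
Then $\ell_q=(-1)^m(2m-1)!!\,\det\phi$.
\end{lem}

\begin{proof}
Locally this is a Riemannian submersion with geodesic fibres over flat space. By O'Neill's formulas \cite{ONeill}, the non-zero components of the curvature are, up to symmetries and for $1\le i,j,k,l\le q$,
$$R_{ijkl}=-2\phi_{ij}\phi_{kl}-\phi_{ik}\phi_{jl}+\phi_{il}\phi_{jk},\qquad R_{0i0j}=(\phi^T\phi)_{ij}.$$
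After a rotation, $\phi$ consists of $2\times2$ blocks, with $\phi_{2a-1,2a}=\lambda_a$. Call $\{2a-1,2a\}$ a {\em pair}. We have $R=H+G$, where
$$H=-2\,\varphi\otimes\varphi-\tfrac12\hat\phi^2,\qquad G=\sum_i\lambda_{\lceil i/2\rceil}^2\,\omega^{0i}\otimes\omega^{0i},$$
with $\varphi=\sum_{i<j}\phi_{ij}\omega^{ij}$ and $\hat\phi=\sum_{i,j}\phi_{ij}\omega^i\otimes\omega^j$.

The coefficient of $\omega^J\otimes\omega^J$ in $H^j/j!$ vanishes unless $J$ is a union of $j$ pairs. Indeed, an index appearing on the left without its partner must come from $\hat\phi$, which puts the partner on the right. If $J$ is a union of pairs, then the coefficient is $h_j$ times the product of the corresponding $\lambda_a^2$. Summing over the number $l$ of pairs supplied by $\hat\phi$, we get
\begin{align*}
h_j&=(-1)^j\sum_{l=0}^j\frac{2^{j-l}}{(j-l)!}\,\frac{2^{-l}}{l!}\binom jl\,(j-l)!^2\,(2l)!\\
&=(-2)^jj!\sum_{l=0}^j4^{-l}\binom{2l}l=(-1)^j(2j+1)!!.
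\end{align*}
Here we used that the last sum equals $(2j+1)4^{-j}\binom{2j}j$. As $G^2=0$, we have $R^m/m!=H^m/m!+G\,H^{m-1}/(m-1)!$. The trace of this is $(h_m+2m\,h_{m-1})\prod_a\lambda_a^2$, which is the claimed value.
\end{proof}

\subsection{A family of metrics}
Let $Y=(\R/2\pi\mathbb Z)^d$ with its flat metric $g_0$. We write its points as $z=(x,t)$, with $x=(x_1,\dots,x_{d-1})\in[-\pi,\pi]^{d-1}$. Fix
\begin{itemize}
\item a smooth map $w:\R^{d-1}\to\R^{q+1}$, supported in $\{|x|<2\}$, with $w(x)=(1,x_1,\dots,x_q)$ for $|x|\le1$;
\item a smooth even function $\zeta\ge0$, supported in $\{|x|<1\}$ and not identically zero.
\end{itemize}
Our parameter is a pair $\theta=(b,F)$, where $b$ is a linear form and $F$ is a skew-symmetric bilinear form on $\R^{q+1}$. Its coordinates are $b_0,\dots,b_q$ and $F_{ij}$ with $0\le i<j\le q$. We denote by $F'$ the matrix $(F_{ij})_{1\le i,j\le q}$. Set
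$$u=\zeta\cdot b(w),\qquad\alpha=dt-F(w,dw),$$
and
\begin{equation}\label{eq metric}
g_\theta=|dx|^2+\alpha^2+u\,(\alpha^2-dx_1^2)+\tfrac12u^2(\alpha+dx_1)^2.
\end{equation}
In the coframe $(\alpha,dx_1,\dots,dx_{d-1})$, the matrix of $g_\theta$ is the identity except for the block
$$\begin{pmatrix}1+u+u^2/2&u^2/2\\u^2/2&1-u+u^2/2\end{pmatrix}.$$
This block is positive definite and has determinant $1$. So $g_\theta$ is a Riemannian metric on $Y$ with {\em the same volume form as $g_0$}.

\begin{prop}\label{prop degree}
For even $j\le q$, the function $L_j(Y,g_\theta)$ is smooth in $\theta$ and is a polynomial of degree at most $j$ in $F$. In the Taylor expansion of $L_q(Y,g_\theta)$ at $\theta=0$, the part of degree $1$ in $b$ and degree $q$ in $F$ is a non-zero multiple of $b_0\Pf(F')^2$.
\end{prop}

\begin{proof}
Consider any metric whose matrix in the coframe $(\alpha,dx)$ depends only on $u$. Take an orthonormal coframe obtained from $(\alpha,dx)$ by a matrix depending only on $u$. Its structure functions do not depend on $t$ and are affine in $F$, the linear part being the contribution of $d\alpha$. The way the dual frame acts on functions of $x$ does not depend on $F$.

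The components of the curvature are a universal linear expression in the frame derivatives of the structure functions, plus a universal quadratic expression in the structure functions. Hence they have degree at most $2$ in $F$, and \eqref{eq intrinsic} gives the first claim. Moreover, their quadratic part at a point is obtained by keeping only the contribution of $d\alpha$ and treating it as constant.

To first order in $b$, the metric $g_\theta$ agrees with the one having orthonormal coframe
$$\omega^0=e^{u/2}\alpha,\qquad\omega^1=e^{-u/2}dx_1,\qquad\omega^i=dx_i\quad(i\ge2).$$
We may thus work with the latter, which again has the volume form of $g_0$. Outside the support of $\zeta$ nothing depends on $b$. On the support we have $d\alpha=-2\sum_{1\le i<j\le q}F_{ij}\,dx_i\wedge dx_j$. So the part of $\ell_q$ of degree $q$ in $F$ is given by Lemma \ref{lem heis}, where $\phi$ is obtained from $e^{u/2}F'$ by multiplying the first row and the first column by $e^{u/2}$. This part equals
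$$(-1)^m(2m-1)!!\;e^{(m+1)u}\,\Pf(F')^2.$$
Since $\zeta$ is even, we have $\int u=b_0\int\zeta$. The second claim follows.
\end{proof}

\subsection{Embedding the cells}
An arbitrary isometric embedding of $g_\theta$ might reveal $\theta$ through the position of a single point. We need one which does not. For $z=(x,t)$ and $z'=(x',t')$ put
$$\delta_0=\sin(t'-t),\quad\delta_1=x_1'-x_1,\quad a=\delta_0-F(w(x),w(x')),\quad\bar u=\frac{u(x)+u(x')}2.$$
Let $\eta$ be a smooth function, equal to $1$ on $\{|x|\le2\}$ and supported in $\{|x|<3\}$. Imitating \eqref{eq metric}, we define
$$K_\theta(z,z')=-\tfrac12\eta(x)\eta(x')\Big(a^2-\delta_0^2+\bar u\,(a^2-\delta_1^2)+\tfrac12\bar u^2(a+\delta_1)^2\Big).$$
This is a smooth symmetric function on $Y\times Y$, with $K_0=0$. It has the following properties:
\begin{enumerate}
\item[(K1)] $K_\theta(z,z')$ depends on $\theta$ only through the restrictions of $b$ and $F$ to the span of $w(x)$ and $w(x')$.
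\item[(K2)] On the diagonal, $\partial_z\partial_{z'}K_\theta=g_\theta-g_0$.
\item[(K3)] $K_\theta$ is a polynomial in $\theta$. Its coefficients are finite sums of products $f(z)f'(z')$, with $f$ and $f'$ smooth and supported in $\{|x|<3\}$.
\end{enumerate}
Properties (K1) and (K3) can be read off the formula. For (K2), note that $K_\theta(z,z+v)=-\frac12(g_\theta-g_0)(v,v)+O(|v|^3)$.

Choose a basis of the span of the functions appearing in (K3), and view it as a map $\Psi:Y\to\R^p$. Rescaling the basis, we can assume that $\frac12g_0-|d\Psi|^2$ is positive definite. We have
$$K_\theta(z,z')=\langle S_\theta\Psi(z),\Psi(z')\rangle,$$
where $S_\theta$ is a symmetric matrix, polynomial in $\theta$, with $S_0=0$. Fix a compact neighbourhood $\Theta$ of $0$ on which $1+S_\theta$ is positive definite. By Nash's theorem \cite{Nash} every closed Riemannian manifold embeds smoothly and isometrically in a euclidean space, so we can fix a smooth $h:Y\to\R^{p'}$ with $|dh|^2=\frac12g_0-|d\Psi|^2$.

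Now let $Y_N$ be the $N$-fold cover of $Y$ in the direction of $x_1$. It consists of $N$ {\em cells}, translates of $\{|x_1|\le\pi\}$. We lift $h$ and $\Psi$ to $Y_N$ and consider the Clifford embedding
$$\kappa(x,t)=2^{-1/2}\big(Ne^{ix_1/N},e^{ix_2},\dots,e^{ix_{d-1}},e^{it}\big)\in\R^{2d}.$$
Given $\theta_1,\dots,\theta_N\in\Theta$ and $U_1,\dots,U_N\in O(p)$, define on the $k$-th cell
\begin{equation}\label{eq embedding}
\Phi=\big(\kappa,\ h,\ U_k(1+S_{\theta_k})^{1/2}\Psi\big).
\end{equation}
As $\Psi$ vanishes near the walls between cells, this is a smooth map from $Y_N$ to $\R^{s_0}$, where $s_0=2d+p'+p$.

\begin{prop}\label{prop embedding}
The map $\Phi$ is an embedding which induces the metric $g_{\theta_k}$ on the $k$-th cell. Its image has reach at least $\tau_0$, for some $\tau_0>0$ independent of $N$, of the $\theta_k$ and of the $U_k$.
\end{prop}

\begin{proof}
By (K2), the three components of $\Phi$ induce $\frac12g_0$, $\frac12g_0-|d\Psi|^2$ and $|d\Psi|^2+g_{\theta_k}-g_0$. These add up to $g_{\theta_k}$.

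If $z,z'\in Y_N$ are at flat distance $\delta$, then $|\Phi(z)-\Phi(z')|\ge|\kappa(z)-\kappa(z')|\ge\delta/3$. So $\Phi$ is an embedding. Its second derivatives are uniformly bounded, and hence $\Phi(z')-\Phi(z)$ lies within $C\delta^2\le9C|\Phi(z')-\Phi(z)|^2$ of the tangent space at $\Phi(z)$. Now apply \eqref{eq federer}.
\end{proof}

\section{Sampling the tori}\label{sec sampling}

\subsection{Two measures}
For a subspace $E\subset\R^{q+1}$, write $\theta|_E$ for the pair formed by the restrictions of $b$ and $F$ to $E$.

\begin{lem}\label{lem priors}
There are probability measures $\nu_+$ and $\nu_-$ on $\Theta$ such that:
\begin{enumerate}
\item if $\dim E\le q$, then $\theta|_E$ has the same law under $\nu_+$ and $\nu_-$;
\item the two expectations of $L_j(Y,g_\theta)$ agree for $j<q$ and differ for $j=q$.
\end{enumerate}
\end{lem}

\begin{proof}
The variables dual to $(b,F)$ are $(\beta,\Xi)\in\R^{q+1}\oplus\Lambda^2\R^{q+1}$. Identify $\Lambda^{q+1}\R^{q+1}$ with $\R$, and consider the polynomial
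$$Q(\beta,\Xi)=\frac{\beta\wedge\Xi^{\wedge m}}{m!}\cdot\Pf(\Xi'),\qquad\text{where }\Xi'=(\Xi_{ij})_{1\le i,j\le q}.$$
It vanishes on $E\oplus\Lambda^2E$ whenever $\dim E\le q$, because then $\Lambda^{q+1}E=0$. It is homogeneous of degree $1$ in $\beta$ and of degree $q$ in $\Xi$, and its terms containing $\beta_0$ add up to $\beta_0\Pf(\Xi')^2$.

Let $Q(\partial)$ be the associated differential operator in $\theta$. By Proposition \ref{prop degree}, it annihilates $L_j(Y,g_\theta)$ for $j<q$. By the same proposition, $Q(\partial)L_q(Y,g_\theta)$ at $\theta=0$ is a non-zero multiple of $\Pf(\partial_{F'})^2\,\Pf(F')^2$. This last number is positive, since $f(\partial)f=\sum_\mu\mu!f_\mu^2$ for every real homogeneous polynomial $f$ with coefficients $f_\mu$.

Take a smooth function $\psi\ge0$, not identically zero, supported in a small ball about $0$ in $\Theta$ on which $Q(\partial)L_q$ does not vanish. Let $\nu$ be the signed measure with density $Q(\partial)\psi$. Integration by parts shows that $\int L_j\,d\nu=0$ for $j<q$ and that $\int L_q\,d\nu\ne0$.

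The Fourier transform of $\nu$ is a constant times $Q\hat\psi$. Its restriction to $E\oplus\Lambda^2E$ is the Fourier transform of the image of $\nu$ under $\theta\mapsto\theta|_E$. So this image is zero if $\dim E\le q$. In particular, the positive and negative parts of $\nu$ have the same mass. We normalize them to get $\nu_+$ and $\nu_-$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm lower}]
Given a large $V$, let $N=\lfloor V(\tau_0/2\pi)^d\rfloor$ and define $\lambda$ by $(2\pi\lambda)^dN=V$. Then $1/\tau_0\le\lambda\le2/\tau_0$. For each choice of sign we make the following experiment. Choose independently
\begin{itemize}
\item $\theta_1,\dots,\theta_N$ with law $\nu_\pm$,
\item $U_1,\dots,U_N$ according to Haar measure on $O(p)$, and
\item $z_1,\dots,z_n$ uniformly in the flat torus $Y_N$.
\end{itemize}
With $\Phi$ as in \eqref{eq embedding}, set $M=\lambda\Phi(Y_N)\subset\R^{s_0}\subset\R^s$ and $X_i=\lambda\Phi(z_i)$. Recall that every $g_\theta$ has the flat volume form. So, by Proposition \ref{prop embedding}, $M$ has reach at least $1$ and volume exactly $V$. Given $\Phi$, the $X_i$ are independent and uniform in $M$.

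We claim that the two laws of $(X_1,\dots,X_n)$ are close. Condition on $z_1,\dots,z_n$, and suppose that no cell contains more than $q$ of them. The first two components in \eqref{eq embedding} are then fixed, and the data coming from different cells are independent. Within the $k$-th cell, the matrix $U_k$ is Haar distributed. Hence, given $\theta_k$, the joint law of the third components depends only on their Gram matrix
$$\big(\langle\Psi(z_i),\Psi(z_j)\rangle+K_{\theta_k}(z_i,z_j)\big)_{i,j}.$$
By (K1), this matrix is a function of $\theta_k|_E$, where $E$ is spanned by the values of $w$ at the points in the cell. Since $\dim E\le q$, Lemma \ref{lem priors} shows that the conditional law of the data is the same in both experiments.

The total variation distance between the two laws is therefore at most the probability that some cell contains more than $q$ points. This is at most
$$N\binom n{q+1}N^{-q-1}\le\frac{n^{q+1}}{N^q}.$$
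We choose $c$ so that this is less than $1\%$ whenever $n\le cV^{q/(q+1)}$.

On the other hand,
$$I(M)=\sum_{k=1}^N\sum_jc_j\lambda^{d-j}L_j(Y,g_{\theta_k})$$
is a sum of $N$ independent and uniformly bounded terms. By Lemma \ref{lem priors}, its expectations $I_+$ and $I_-$ differ by at least $5\epsilon V$, for some $\epsilon>0$ independent of $V$. For large $V$, Chebyshev's inequality gives $|I(M)-I_\pm|\le\epsilon V$ with probability at least $99\%$ in the respective experiment.

Suppose that on each of our tori the estimator $\hat I$ fails with probability less than $40\%$. Then the event $|\hat I-I_\pm|\le2\epsilon V$ has probability at least $59\%$ in its own experiment, and hence at least $58\%$ in the other. These two events are disjoint, so this is a contradiction.
\end{proof}

\section{The estimator}\label{sec estimator}

From now on $2\le q\le d$, and $M\subset\R^s$ is any closed $d$-dimensional submanifold with reach at least $1$ and volume $V$. Unless we say otherwise, constants depend only on $d$. In particular they do not depend on $s$. Matrices carry the Hilbert--Schmidt norm, $P(x)$ is the orthogonal projection onto $T_xM$, and $P^\perp=1-P$.

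We use the following standard consequences of the bound on the reach, see \cite{Fed,AL} and \cite[Section 3]{GS}. The second fundamental form, and hence the curvature and $dP$, are bounded. There is $r_0>0$ such that, in the ambient ball $\BB(x,4r_0)$ about any $x\in M$, the manifold is the graph of a map $f_x$ from a ball in $T_xM$ to the normal space, with $f_x(0)=0$, $Df_x(0)=0$ and $|D^2f_x|\le C$. In particular $V\ge1/C$. We shrink $r_0$ whenever convenient.

For $r\le r_0$ put $f_{x,r}(v)=r^{-2}f_x(rv)$. The points of $M\cap\BB(x,r)$ are covered by the parametrization
\begin{equation}\label{eq graph}
y-x=rv+r^2f_{x,r}(v),\qquad dy=r^d(1+O(r^2))\,dv,\qquad|v|\le1.
\end{equation}

\subsection{Some probability}
A {\em $k$-point kernel} is a bounded Borel function $\phi(x,y_1,\dots,y_{k-1})$ on $(\R^s)^k$ which vanishes unless all the $y_i$ lie in $\BB(x,3r_0)$.

\begin{lem}\label{lem ustat}
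Let $\phi$ be a $k$-point kernel with $k\ge2$, and let $\epsilon,\delta>0$. There is an estimator, not depending on $M$ or $V$, which is within $\epsilon V$ of $\int_{M^k}\phi$ with probability at least $1-\delta$ as soon as $n\ge CV^{1-1/k}$. Here $C$ depends only on $d,k,\epsilon,\delta$ and a bound for $|\phi|$.
\end{lem}

\begin{proof}
Let $U$ be the average of $\phi$ over the ordered $k$-tuples of distinct sample points. Then $V^{k-1}\E U=V^{-1}\int_{M^k}\phi$, which is bounded.

Disjoint tuples are independent. The proportion of pairs of tuples sharing $j\ge1$ indices is $O(n^{-j})$. For such a pair, both values of $\phi$ are non-zero with probability $O(V^{-(2k-j-1)})$. Hence
$$\Var(V^{k-1}U)\le C'\sum_{j=1}^k\frac{V^{j-1}}{n^j},$$
where $C'$ depends on $d$, $k$ and the bound for $|\phi|$. Since $V$ is bounded below, this is as small as we like if $n\ge CV^{1-1/k}$ with $C$ large.

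Apply the same to the normalized pair count $U'$, whose kernel is $(\omega_d\rho^d)^{-1}1_{|x-y|\le\rho}$. By \eqref{eq graph} we have $V\,\E U'=1+O(\rho)$. Taking first $\rho$ small and then $C$ large, we can make $VU'$ as close to $1$ as we like with probability at least $1-\delta/2$. So the estimator $U/(U')^k$ works, with any value assigned when $U'=0$.
\end{proof}

It thus suffices to find a $(q+1)$-point kernel whose integral is within $\epsilon V$ of $L_q(M)$, for all $M$ at once.

\subsection{Most scales are good}
The reach gives no control on the derivatives of $\II$. At any given scale, $M$ may therefore be far from its osculating quadrics. However, at most points and most scales it is close to {\em some} quadric, and these quadrics compute $L_q$ just as well.

\begin{prop}\label{prop scales}
For $x\in M$ and $0<r\le r_0$ there are a number $\gamma_r(x)\ge r$ and a symmetric bilinear map $B_r(x)$ from $T_xM$ to the normal space, measurable in $(x,r)$ and with $|B_r(x)|\le C$, such that:
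\begin{enumerate}
\item on the unit ball, the $C^1$-distance between $f_{x,r}$ and $v\mapsto\frac12B_r(x)(v,v)$ is at most $C\gamma_r(x)$;
\item $\big|\int_M\ell_q(B_r)-\int_M\ell_q(\II)\big|\le C\int_M\gamma_r$;
\item $\int_0^{r_0}\int_M\gamma_r^{d+2}\,dx\,\frac{dr}r\le CV$.
\end{enumerate}
\end{prop}

\begin{proof}
Smooth the entries of $P$ by the heat flow of $M$, setting $P_r=e^{r^2\Delta}P$. If $\mathrm{Ric}\ge-K$, then the Bakry--\'Emery estimate \cite{BGL} says that $|de^{t\Delta}f|^2\le e^{2Kt}e^{t\Delta}|df|^2$. Summing over the entries, we get $|dP_r|\le C$.

Expanding $P$ in eigenfunctions, we also get $\|P-P_r\|_2\le r\|dP\|_2$ and
$$\int_0^\infty\big(r^{-2}\|P-P_r\|_2^2+r^2\|\Delta P_r\|_2^2\big)\frac{dr}r\le C\|dP\|_2^2\le CV.$$
Bochner's formula gives $\|\nabla^2P_r\|_2^2\le\|\Delta P_r\|_2^2+CV$, and so
\begin{equation}\label{eq square}
\int_0^{r_0}\big(r^{-2}\|P-P_r\|_2^2+r^2\|\nabla^2P_r\|_2^2\big)\frac{dr}r\le CV.
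\end{equation}
For $v\in T_xM$ with $|v|\le2$ set
$$D(x,v)=\frac{P(\exp_xrv)-P(x)}r-d_vP_r,\qquad\gamma_r(x)=r+\sup_{|v|\le2}|D(x,v)|.$$

{\em Proof of (3).} Along the geodesic $c(t)=\exp_x(trv)$, Taylor's formula gives
$$rD(x,v)=(P-P_r)(c(1))-(P-P_r)(x)+\int_0^1(1-t)\,\nabla^2P_r(c',c')\,dt.$$
The geodesic flow preserves the measure $dx\,dv$. Hence $\iint|D|^2\,dx\,dv$ is at most a constant times the bracket in \eqref{eq square}. The function $D(x,\cdot)$ is $C$-Lipschitz and vanishes at $0$, so $\sup_v|D|^{d+2}\le C\int|D|^2dv$. This proves (3).

{\em Proof of (1).} Let $y$ be as in \eqref{eq graph}. Then $y=\exp_x(rv')$ with $v'=v+O(r)$. For a unit vector $X\in T_xM$ we have $(P(y)-P(x))X=r\,Df_{x,r}(v)X+O(r^2)$. It follows that
\begin{equation}\label{eq linear}
Df_{x,r}(v)X=(d_vP_r)X+O(\gamma_r(x))\qquad\text{for }|v|\le1.
\end{equation}
Define $B_r(x)$ as the average of $D^2f_{x,r}$ against a fixed smooth radial probability density supported in the unit ball. Integrating by parts and using \eqref{eq linear}, we get
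\begin{equation}\label{eq B}
B_r(x)(v,X)=(d_vP_r)X+O(\gamma_r(x))\qquad\text{for }|v|\le1.
\end{equation}
Since $f_{x,r}(0)=0$, claim (1) follows from \eqref{eq linear} and \eqref{eq B}.

{\em Proof of (2).} For a smooth map $u:M\to\R^s$, let $(du)^q$ be the $q$-th exterior power of $du$, a $q$-form with values in $\Lambda^q\R^s$. Let $\iota$ be the inclusion of $M$. By the Cauchy--Binet formula, the endomorphism $P\,du$ of $TM$ satisfies $\sigma_q(P\,du)=c\,\langle(du)^q,(d\iota)^q\rangle$, where $c$ depends only on $q$. For two maps $u$ and $u'$ we have
$$(du)^q-(du')^q=d\Big((u-u')\wedge\sum_{j=0}^{q-1}(du)^j\wedge(du')^{q-1-j}\Big).$$
The codifferential of $(d\iota)^q$ is bounded, because $\nabla d\iota=\II$. Integration by parts therefore yields
$$\Big|\int_M\sigma_q(P\,du)-\sigma_q(P\,du')\Big|\le C\int_M|u-u'|\,(|du|+|du'|)^{q-1}.$$
Apply this to $u=P_r\xi$ and $u'=P\xi$, and average over the Gaussian vector $\xi$. The moments of $|A\xi|$ are bounded in terms of the Hilbert--Schmidt norm of $A$. So the right side is at most $C\int_M|P-P_r|\le CrV$.

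On the left side, $P\,du'$ is the shape operator $\langle\II,\xi\rangle$. Since $P_r$ is symmetric, the entries of $P\,du$ are $\langle(d_vP_r)X,\xi\rangle$. By \eqref{eq B} and \eqref{eq ell} we get $\E\,\sigma_q(P\,du)=\ell_q(B_r)+O(\gamma_r)$. This proves (2).
\end{proof}

From (2), (3) and H\"older's inequality we get:

\begin{cor}\label{cor average}
Suppose that $Z_r(x)=\ell_q(B_r(x))+O(\gamma_r(x))$ for all $x\in M$ and $r\le r_0$. For $T>0$ set $\bar Z_T=\frac1T\int_{r_0e^{-T}}^{r_0}Z_r\,\frac{dr}r$. Then
$$\Big|\int_M\bar Z_T-(2\pi)^mL_q(M)\Big|\le C\,T^{-\frac1{d+2}}\,V.$$
\end{cor}

\subsection{Some technical results}
Our functions $Z_r$ will involve the tangent space, which is not observed. One additional point, very close to $x$, can stand in for it.

\begin{lem}\label{lem tangent}
For each $j\ge0$ there are $a_0,\dots,a_j$ such that, for $x\in M$, $z\in\R^s$ and $\rho\le r_0$,
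$$|P^\perp(x)z|^{2j}=\frac1{\rho^d}\int_{M\cap\BB(x,\rho)}\sum_{i=0}^ja_i\,|z|^{2j-2i}\Big\langle z,\frac{y-x}\rho\Big\rangle^{2i}dy+O(\rho|z|^{2j}).$$
The $a_i$ and the implied constant depend only on $d$ and $j$.
\end{lem}

\begin{proof}
The integral of $\langle z,v\rangle^{2i}$ over the unit ball of $T_xM$ is a positive constant times $|P(x)z|^{2i}$. Expand $(|z|^2-|P(x)z|^2)^j$ and use \eqref{eq graph}.
\end{proof}

Once we have spent one point on $x$ and one on the tangent space, only $q-1$ remain. They cannot determine a $q\times q$ minor, but what they miss is a single invariant.

\begin{lem}\label{lem algebra}
There is an identity, valid for all symmetric $d\times d$ matrices $A$, of the form
$$\sigma_q(A)=c\,(\tr A)^q+\sum_l\int_{(\R^d)^{q-1}}\phi_l(v_1,\dots,v_{q-1})\Big(\sum_{i=1}^{q-1}\lambda_{li}\langle Av_i,v_i\rangle\Big)^qdv.$$
The sum over $l$ is finite. Each $\phi_l$ is a smooth function of the inner products $\langle v_i,v_j\rangle$ which vanishes unless all $|v_i|<1$.
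\end{lem}

\begin{proof}
Give the homogeneous polynomials of degree $q$ in $A$ the inner product $\langle f,f'\rangle=f(\partial)f'$, using orthonormal coordinates. Then $\langle(\tr AS)^q,f\rangle=q!\,f(S)$. Let $\mathcal W$ be the span of the polynomials $(\tr AS)^q$ with $S$ symmetric of rank less than $q$. Thus $\mathcal W^\perp$ consists of the polynomials which vanish on all such $S$.

The orthogonal projection of $(\tr A)^q$ to $\mathcal W^\perp$ is $O(d)$-invariant. It is therefore a symmetric polynomial of degree $q$ in the eigenvalues, each of whose monomials involves at least $q$ of them. In other words, it is a multiple of $\sigma_q$. The multiple is not zero, since $\sigma_q\in\mathcal W^\perp$ and $\langle(\tr A)^q,\sigma_q\rangle=q!\binom dq$. Hence $\sigma_q-c(\tr A)^q\in\mathcal W$ for some $c$.

Being invariant, this difference is a linear combination of $O(d)$-averages of polynomials $(\sum_{i<q}\lambda_i\langle Av_i,v_i\rangle)^q$, with the $v_i$ orthogonal and of length $\frac12$. Each such average is a limit of integrals as in the statement: let $\phi$ concentrate at the Gram matrix of the $v_i$. These integrals span a finite-dimensional, hence closed, space of polynomials.
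\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm upper}]
Substitute $A=\langle B,\xi\rangle$ in Lemma \ref{lem algebra} and use $\E\langle z,\xi\rangle^q=(q-1)!!\,|z|^q$. We get
\begin{equation}\label{eq decomposition}
\frac{\ell_q(B)}{(q-1)!!}=c\,|\tr B|^q+\sum_l\int\phi_l(v)\Big|\sum_i\lambda_{li}B(v_i,v_i)\Big|^qdv.
\end{equation}
Fix a smooth function $\eta$, vanishing on $[1,\infty)$, with $\int_{\R^d}\eta(|v|^2)|v|^2dv=2d$. For $x\in M$ define
\begin{align*}
H_r(x)&=r^{-d-2}\int_M\eta\Big(\frac{|y-x|^2}{r^2}\Big)(y-x)\,dy,\\
J_{l,r}(x)&=r^{-d(q-1)}\int_{M^{q-1}}\phi_l\Big(\frac{y_1-x}r,\dots,\frac{y_{q-1}-x}r\Big)\Big|\frac2{r^2}P^\perp(x)\sum_i\lambda_{li}(y_i-x)\Big|^qdy,\\
Z_r(x)&=(q-1)!!\,\Big(c\,|H_r(x)|^q+\sum_lJ_{l,r}(x)\Big).
\end{align*}
In the coordinates \eqref{eq graph}, the inner products of the vectors $(y_i-x)/r$ are $\langle v_i,v_j\rangle+O(r^2)$, and $r^{-2}P^\perp(x)(y-x)=f_{x,r}(v)$. Since $\int\eta(|v|^2)v\,dv=0$, Proposition \ref{prop scales}(1) gives
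$$H_r(x)=\int\eta(|v|^2)f_{x,r}(v)\,dv+O(r)=\tr B_r(x)+O(\gamma_r(x)).$$
In the same way, $J_{l,r}(x)$ is within $O(\gamma_r(x))$ of the $l$-th integral in \eqref{eq decomposition} for $B=B_r(x)$. So Corollary \ref{cor average} applies. Fix $T=T(d,\epsilon)$ such that $(2\pi)^{-m}\int_M\bar Z_T$ is within $\epsilon V/3$ of $L_q(M)$.

Now we count points. The term $|H_r(x)|^q=\langle H_r(x),H_r(x)\rangle^m$ is an integral over $q$ points near $x$. The term $J_{l,r}(x)$ is an integral over $q-1$ points, and Lemma \ref{lem tangent} removes $P^\perp(x)$ from it at the price of one more. Since $r\ge r_0e^{-T}$, we can choose $\rho=\rho(d,\epsilon)$ in that lemma so that the total error this introduces is at most $\epsilon V/3$.

We have obtained a $(q+1)$-point kernel, independent of $M$ and bounded in terms of $d$ and $\epsilon$, whose integral is within $2\epsilon V/3$ of $L_q(M)$. Lemma \ref{lem ustat} with $k=q+1$ finishes the proof.
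\end{proof}

\begin{proof}[Proof of Corollary \ref{cor tube}]
For the lower bound, apply Theorem \ref{thm lower} with $q=d-1$ to the linear combination \eqref{eq weyl}. For the upper bound, estimate each term of \eqref{eq weyl} separately, using $1/U'$ for the volume. Lemma \ref{lem ustat} allows any fixed confidence level, so all these estimates hold at once with probability at least $90\%$.
\end{proof}

\section{Comparison with hypersurfaces}\label{sec hyper}

Now let $s=d+1$. We fix a unit normal $\nu$ at $x$ and identify $B_r(x)$ with a symmetric matrix $A$, so that $\ell_q=(q-1)!!\,\sigma_q(A)$. Two things improve. A single additional point now stands in for any continuous function of the tangent space. Also, the uniform density carries the quadratic quantity $|Av|^2$, so each remaining point can supply two of the $q$ factors we need.

\begin{lem}\label{lem hyper}
For even $q$, the polynomial $\sigma_q(A)$ lies in the algebra generated by the quadratic forms $A\mapsto|Av|^2$ and $A\mapsto\langle Av,v\rangle^2$, with $v\in\R^d$.
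\end{lem}

\begin{proof}
Write $p_j=\tr(A^j)$, with ordinary matrix powers. By polarization the algebra contains the entries of $A^2$, and hence the entries of $A^{2j}$ and every $p_{2j}$. It also contains $A_{ab}A_{ce}+A_{ac}A_{be}+A_{ae}A_{bc}$. Multiplying this by $(A^{2i})_{ab}(A^{2j})_{ce}$ and summing over the indices, we get $p_{2i+1}p_{2j+1}+2p_{2i+2j+2}$. So the algebra contains every monomial of even total degree in the power sums. By Newton's identities it contains $\sigma_q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm hyper}]
By Lemma \ref{lem hyper}, $\ell_q$ is a linear combination of products of $m$ of those quadratic forms. Choose an orthonormal frame of $\R^{d+1}$ whose last vector is $\pm\nu$, and write $y-x=(y',y'')\in\R^d\times\R$ in this frame. Let $\phi$ be smooth and supported in the unit ball of $\R^d$. Let $\eta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

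If $\int\phi=0$, then Proposition \ref{prop scales}(1) gives
\begin{align*}
r^{-d-2}\int_M\phi(y'/r)\,\eta(y''/r)\,dy&=r^{-2}\int\phi(v)\sqrt{1+r^2|\nabla f_{x,r}(v)|^2}\,dv\\
&=\frac12\int\phi(v)\,|Av|^2dv+O(\gamma_r(x)).
\end{align*}
For arbitrary $\phi$, it gives
$$r^{-d-4}\int_M\phi(y'/r)\,\eta(y''/r)\,(y'')^2\,dy=\frac14\int\phi(v)\,\langle Av,v\rangle^2dv+O(\gamma_r(x)).$$
The moments of $\phi$ up to order $4$ can be prescribed freely. So each of the finitely many quadratic forms we need is, up to $O(\gamma_r(x))$, an integral over one point.

Multiply these integrals, add the products, and average over all frames with last vector $\pm\nu$. Since $\sigma_q(A)$ does not depend on the frame, we get a function $Z_r$ to which Corollary \ref{cor average} applies. For a suitable $T=T(d,\epsilon)$, we conclude that $L_q(M)$ is within $\epsilon V/3$ of
$$\int_{M^{m+1}}G\big(\nu(x);\,y_1-x,\dots,y_m-x\big)\,dx\,dy.$$
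Here $G$ is continuous, independent of $M$ and even in $\nu\in S^d$. It vanishes unless all $|y_i-x|\le3r_0$.

By the Stone--Weierstrass theorem and polarization, we can approximate $G$ uniformly on this compact set by finite sums of terms
$$\langle\nu,z\rangle^{2j}\,G'(y_1-x,\dots,y_m-x),$$
with fixed vectors $z\in\R^{d+1}$ and bounded functions $G'$, which we extend by zero. In codimension one we have $\langle\nu(x),z\rangle^{2j}=|P^\perp(x)z|^{2j}$. So Lemma \ref{lem tangent} replaces this factor by an integral over one more point, with an error as small as we like.

We obtain an $(m+2)$-point kernel, depending only on $d$, $q$ and $\epsilon$, whose integral is within $2\epsilon V/3$ of $L_q(M)$. Since $1-\frac1{m+2}=\frac{q+2}{q+4}$, the theorem follows from Lemma \ref{lem ustat}.
\end{proof}

We end with two limitations.

\noindent{\bf (1)} The lower bound deforms the metric on a fixed manifold, and so it cannot change the Euler characteristic. We leave open whether $\frac d{d+1}$ is the right exponent for $\chi(M)$ in even dimension $d\ge4$ and large codimension.

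\noindent{\bf (2)} Unlike those of \cite{GS}, our constants are not meant for numerical use. Because we average over scales, the constant obtained in Theorem \ref{thm upper} is exponential in a power of $1/\epsilon$.

\end{document}
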